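# Near-Maximum Matchings in $O(\sqrt{\log\log n}/\varepsilon)$ Passes over Insertion-Only Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study approximate maximum matching when the edges of an $n$-vertex simple graph arrive in an arbitrary order, without deletions. For every integer $k\ge1$, we give a randomized algorithm that finds a $(1-\varepsilon)$-approximation with high probability in $O(\sqrt k/\varepsilon)$ passes and $n^{1+2^{-k}}\mathrm{poly}(\log n,1/\varepsilon)$ space. Earlier algorithms for this space bound take $O(2^k/\varepsilon)$ or $O(1/\varepsilon^2)$ passes. In particular, $O(\sqrt{\log\log n}/\varepsilon)$ passes suffice with $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ space. The graph need not be bipartite, and it may have polynomially bounded positive integer weights.

## 1 INTRODUCTION

Classical matching algorithms keep the whole graph in memory, which may take quadratic space. A streaming algorithm has far less memory and reads the edges in sequential passes. The basic question is how many passes it needs to find a matching within a factor $1-\varepsilon$ of the optimum.

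Behnezhad, Derakhshan, Esfandiari, Tan and Yami [6] showed that $O(1/\varepsilon)$ passes and $O(n^{1.5}/\varepsilon)$ space suffice for unweighted bipartite graphs. Ahn and Guha [1] obtain $O(p/\varepsilon)$ passes with roughly $n^{1+1/p}$ space, and Assadi [2] gave a simpler algorithm of this kind. In the *semi-streaming* setting, where the space is $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$, these methods give $O(\varepsilon^{-1}\log n/\log\log n)$ passes; see also [4]. The dependence on $n$ can be removed by spending $O(1/\varepsilon^2)$ passes. This holds for bipartite graphs [5], and Terao [19] and Chen [9] recently extended it to general graphs.

On the negative side, semi-streaming algorithms need $\Omega(\log(1/\varepsilon))$ passes [16]. If edges can also be deleted, they need $\Omega(\log\log n)$ passes even for a constant approximation [3]. For exact bipartite matching, $n^{2/3+o(1)}$ semi-streaming passes suffice [14].

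We replace the factor $p$ in the tradeoff of Ahn and Guha by $O(\sqrt{\log p})$. Precisely, for insertion-only streams we obtain $O(\sqrt k/\varepsilon)$ passes with $n^{1+2^{-k}}\mathrm{poly}(\log n,1/\varepsilon)$ space, with high probability (Theorems 4.8 and 5.1). The case $k=1$ is the bound of [6], up to the polynomial factor in the space. The case $k=\lceil\log_2\log_2n\rceil$ is a semi-streaming algorithm with $O(\sqrt{\log\log n}/\varepsilon)$ passes. By [3], this bound cannot extend to streams with deletions.

The semi-streaming bound improves on $O(1/\varepsilon^2)$ when $\varepsilon=o(1/\sqrt{\log\log n})$. For polynomially small $\varepsilon$ we gain nothing over [1]. We do not settle whether $O(1/\varepsilon)$ semi-streaming passes always suffice.

As in [6], we repeatedly compute vertex covers and concentrate on the edges they miss. Instead of storing a missed edge at once, we move it through $k$ levels, each with roughly the square root of the density of the previous one. The levels are processed simultaneously and coordinated by vertex prices with step size about $\theta$. Learning the prices costs $O(1/\theta)$ per optimal edge. The main point is that moving an optimal edge to the next level costs only $O(\theta)$. Balancing $1/\theta$ against $k\theta$ gives the result.

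Several ingredients come from earlier work. Simulating many iterations on a vertex sample is the round compression idea of [11, 12]. The prices follow optimistic gradient descent [18], and a related first-order method was applied to streaming matching in [4]. Projecting multiplicative weights to track a moving target comes from [13]. Our greedy pass is a fractional relative of the local-ratio rule [17]. Chen [9] also handles odd sets by combining optimization on a sparse subgraph with a greedy step on the other edges.

## 2 NOTATIONS

The input $G$ is a simple graph on a known set of $n$ vertices, with at least one edge. It is unweighted until Section 5. We write $\mu(H)$ for the maximum matching size of $H$, and $P(H)$ for the convex hull of its matchings. For an edge vector $x$, let $(\deg x)_v=\sum_{e\ni v}x_e$.

For a vertex vector $y$, let $|y|=\sum_vy_v$. The *deficit* of an edge $e=uv$ is $\mathrm{def}_e(y)=1-y_u-y_v$, and $y$ *misses* $e$ if this is positive. The norm $\|\cdot\|$ is Euclidean, and $[y]$ denotes $y$ with each coordinate clipped to $[0,1]$. For positive vectors, let
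$$\mathrm{KL}(q\|q')=\sum_i\big(q_i\ln(q_i/q'_i)-q_i+q'_i\big).$$

We may assume $\varepsilon\ge1/n$, since otherwise the graph fits in memory. We may also assume $k\le\lceil\log_2\log_2n\rceil$. The symbol $\mathrm{poly}$ stands for a fixed polynomial in $\log n$ and $1/\varepsilon$. Put $b=\lceil4/\varepsilon\rceil$ and $\Lambda=C\ln n$, where $C$ is a large constant. An event holds *with high probability* if it fails with probability $n^{-\Omega(C)}$.

## 3 ALGORITHM

The algorithm first shrinks the vertex set. One pass finds a maximal matching, of size $\mu_0$ and with vertex set $U$. In a second pass, when an edge $uv$ with $u\in U$ and $v\notin U$ arrives, we assign $v$ to $u$ if $v$ is unassigned and $u$ has fewer than $b$ assigned vertices.

Let $V$ consist of $U$ and the assigned vertices, and let $N=|V|\le2(b+1)\mu_0$. From now on we work in $G[V]$ and write $\mu=\mu(G[V])\ge\mu_0$. The parameters are
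$$T=\lceil100b\sqrt k\rceil,\qquad\theta=\frac1{\sqrt k},\qquad\tau=\frac\theta{80},\qquad\eta=\frac{\mu_0}{(k+1)bN},\qquad\gamma=\frac\eta b,$$
and $D_i=\max\{N^{2^{-i}},\,3000b\Lambda/\eta\}$. Note that $1/\eta\le\mathrm{poly}$.

**Weights and loads.** Each vertex keeps a weight vector in the convex set
$$\mathcal Q=\Big\{(q_0,\dots,q_{k-1}):\ q_i\ge q_{i-1}/2\text{ for all }i,\ \ \sum_iq_i\le3\Big\},\qquad\text{where }q_{-1}=1.$$
Put $s_i=q_i-q_{i-1}/2$, so that $0\le s_i\le q_i$. The vertex also has a price $p_v\in[0,1]$. If level $i$ offers it the price $\alpha$, it grants that level the *load*
$$L_{v,i}(\alpha)=s_{v,i}+4q_{v,i}\,g_{v,i}(\alpha),$$
where $g_{v,i}(\alpha)$ is $(\alpha-p_v)/\theta$ clipped to the interval $[-s_{v,i}/(4q_{v,i}),\ 1/2]$. Thus $-1/4\le g_{v,i}\le1/2$. The function $L_{v,i}$ takes values in $[0,9]$, is $(12/\theta)$-Lipschitz, and vanishes for $\alpha\le-1$.

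Once the offers have determined $g_0,\dots,g_{k-1}$, the vertex sets $g_k=0$ and replaces $q$ by
$$q'=\arg\min_{w\in\mathcal Q}\mathrm{KL}(w\|\tilde q),\qquad\text{where }\tilde q_i=q_i\,e^{\,g_i-g_{i+1}/2}.\tag{1}$$

**The main loop.** Figure 1 gives the algorithm. Levels are not stored explicitly. We keep the vectors $y^i$ from all earlier rounds and recompute the level of an edge when it arrives.

> 1. Set $H=\emptyset$, $z=m=0$, and $q_v=q^{\rm init}=(1/2,1/4,\dots,2^{-k})$ for all $v$. Every edge has level $0$.
> 2. Repeat lines 3–8 for $T$ rounds.
> 3. Set $\hat d_v=m_v+\sum_is_{v,i}$ and $p=[z+\tau(\hat d-\mathbf 1)]$.
> 4. Set $a=0$ and make a pass. Add every edge of level $k$ to $H$. If an edge $uv$ of any level has $\mathrm{def}_{uv}(p)\ge4\tau(a_u+a_v+2\gamma)$, *accept* it: add it to $H$ and increase $a_u,a_v$ by $\gamma$.
> 5. In parallel for all $i<k$, call CLEAR on the edges of level $i$, with the functions $L_{v,i}$ and parameter $D_{i+1}$. Let $(y^i,B^i)$ be the result, and add $B^i$ to $H$.
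> 6. For each $i<k$, *promote* to level $i+1$ the edges given to call $i$ that $y^i$ misses.
> 7. Let $x\in P(H)$ maximize $\sum_ex_e\,\mathrm{def}_e(p)-\frac\theta2\|\deg x-m\|^2$. Set $m'=\deg x$.
> 8. Set $d_v=a_v+m'_v+\sum_iL_{v,i}(y^i_v)$ and $z'=[z+\tau(d-\mathbf 1)]$. Compute $q'_v$ from (1) with $g_i=g_{v,i}(y^i_v)$. Replace $(z,m,q)$ by $(z',m',q')$.
> 9. Return a maximum matching of $H$.
>
> **Figure 1: Matching by levels**

**Clearing a level.** The procedure CLEAR receives an edge set $F$, load functions $L_v$, and a parameter $D$. Put
$$\delta=\frac\eta{600},\qquad c=\frac5D,\qquad\lambda=\frac{\ln(N/\delta)}\delta,\qquad\kappa=\frac\delta{4\lambda+12/\theta},$$
$$r=\min\{1,c\Lambda/\delta^2\},\qquad J=\lceil1/(\kappa\delta)\rceil.$$
At prices $y$, an edge $uv$ carries the flow $f(y_u+y_v)$, where $f(\alpha)=c\min\{1,e^{\lambda(1-\alpha)}\}$. The total flow and the excess at $v$ are
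$$\ell_v(y)=\sum_{u:\,uv\in F}f(y_u+y_v),\qquad\rho_v(y)=\ell_v(y)-L_v(y_v).$$
Figure 2 searches for prices with small excess.

> 1. Start with $y=\mathbf 1$, and perform lines 2–4 for $j=1,\dots,J$.
> 2. Form $S_j$ by including each vertex independently with probability $r$.
> 3. For every $v$, set $\tilde\rho_v=r^{-1}\sum_{u\in S_j:\,uv\in F}f(y_u+y_v)-L_v(y_v)$.
> 4. Simultaneously for all $v$, raise $y_v$ by $\kappa$ if $\tilde\rho_v>\delta$, and lower it by $\kappa$ if $\tilde\rho_v<0$.
> 5. Among the $J$ vectors used in line 3, let $y$ minimize $\|\rho(y)\|_1$.
> 6. Include each $uv\in F$ in $B$ independently with probability $f(y_u+y_v)\,b\Lambda/\delta$. Return $(y,B)$.
>
> **Figure 2: The procedure CLEAR**

The probabilities in line 6 are at most $1$ because $D\ge3000b\Lambda/\eta$.

## 4 ANALYSIS

We compare the prices $p$ with a dual certificate for the final graph $H$. First we check that the preprocessing loses little.

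**Lemma 4.1.** *We have $\mu\ge(1-1/b)\mu(G)$.*

*Proof.* Let $M$ be a maximum matching of $G$. Every edge meets $U$. If $uv\in M$ and $v\notin V$, then $u\in U$ has $b$ assigned vertices. Whenever one of them is not covered by $M$, match $u$ to it instead. These replacements are disjoint. Since $M$ covers at most $|M|$ vertices outside $U$, at most $|M|/b$ replacements fail. $\square$

A general graph need not have a vertex cover as small as its maximum matching, so we allow a few missed edges.

**Definition 4.2 (Near-cover).** A vector in $\{0,\frac12,1\}^V$ is a *near-cover* of an edge set if it misses at most $bN$ of its edges.

**Lemma 4.3.** *Every graph $H$ on $V$ has a near-cover $y^*$ and a number $\zeta\ge0$ such that*
$$|y^*|+\zeta\le(1+1/b)\mu(H),\qquad\sum_ex_e\,\mathrm{def}_e(y^*)\le\zeta\quad\text{for all }x\in P(H).$$

*Proof.* The Tutte–Berge formula gives a set $X$ with $\mu(H)=|X|+\sum_K\lfloor|K|/2\rfloor$, where $K$ ranges over the components of $H-X$. Let $y^*$ equal $1$ on $X$, $1/2$ on components with more than $b$ vertices, and $0$ elsewhere. Let $\zeta=\sum_{|K|\le b}\lfloor|K|/2\rfloor$.

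The first inequality holds because $|K|/2\le(1+1/b)\lfloor|K|/2\rfloor$ when $|K|>b$. Every missed edge lies inside a component with at most $b$ vertices. There are at most $bN$ such edges, and a matching contains at most $\zeta$ of them. $\square$

Next we show that CLEAR can reduce the average degree to about its square root in nearly linear space.

**Lemma 4.4.** *With high probability, a call to CLEAR runs in four passes and $(N+|F|/D^2)\cdot\mathrm{poly}$ space, and its output has the following properties.*

*(a) The vector $y$ misses at most $ND$ edges of $F$, and $|B|\le N\cdot\mathrm{poly}$.*

*(b) Every near-cover $y^*$ of $B$ satisfies $\sum_vL_v(y_v)(y_v-y^*_v)\le\eta N$.*

*Proof.* **Range of the prices.** A price falls only if $L_v(y_v)>0$, which requires $y_v>-1$. So all prices stay above $-2$. If $y_v\ge4$, then $\tilde\rho_v\le N(c/r)e^{-\lambda}\le\delta$, and $y_v$ does not rise. Hence all prices lie in $(1+\kappa\mathbb Z)\cap[-2,5]$.

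**Implementation.** The first pass stores $F[S]$, where $S=\bigcup_jS_j$. Vertices belong to $S$ independently with some probability $\sigma\le Jr$. By Chernoff bounds, with high probability every $v$ has at most $2\sigma\deg_F(v)+\Lambda$ neighbors in $S$, and
$$\sum_{v\in S}\deg_F(v)\le4\sigma|F|+N\Lambda.$$
Thus $F[S]$ has $O(\sigma^2|F|+N\Lambda)$ edges, and $\sigma\le\mathrm{poly}/D$.

The graph $F[S]$ determines the prices of all vertices of $S$ in all iterations. The second pass counts, for every vertex $v$, iteration $j$ and possible price $\alpha$, the neighbors of $v$ in $S_j$ that have price $\alpha$ in iteration $j$. These $O(NJ/\kappa)$ counters determine the prices of all the other vertices. The third pass computes $\rho$ exactly for all $J$ vectors, and the fourth samples $B$.

**Convergence.** Consider an iteration starting at $y$, and put $\xi_v=\delta(1+\ell_v(y))$. The set $S_j$ is independent of $y$. If $r<1$, each random term of $\tilde\rho_v$ is at most $\delta^2/\Lambda$, so Bernstein's inequality gives
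$$|\tilde\rho_v-\rho_v(y)|\le\xi_v$$
except with probability $2e^{-\Lambda/3}$. If $r=1$, the estimate is exact. Assume that this bound holds for all vertices and iterations.

Let $y'$ lie on the segment from $y$ to the next iterate. Between $y$ and $y'$, each flow changes by a factor of at most $e^{2\lambda\kappa}\le1+\delta$, and each $L_v$ changes by at most $\delta$. Therefore $|\rho_v(y')-\rho_v(y)|\le\xi_v$. If $\omega_v\in\{-1,0,1\}$ is the direction in which $y_v$ moves, it follows that
$$\omega_v\rho_v(y')\ge|\rho_v(y)|-3\xi_v.$$
For $\omega_v=0$, this uses $|\rho_v(y)|\le\delta+\xi_v$.

Now consider the nonnegative function
$$\Psi(y)=\sum_v\int_{-1}^{y_v}L_v(\alpha)\,d\alpha+\sum_{uv\in F}\int_{y_u+y_v}^\infty f(\alpha)\,d\alpha.$$
Its gradient is $-\rho$, and $\Psi(\mathbf 1)\le19N$. Since $\xi_v\le\delta(10+|\rho_v(y)|)$, an iteration decreases $\Psi$ by at least $\kappa(\|\rho(y)\|_1/2-30\delta N)$. Summing over the $J$ iterations shows that the selected vector satisfies
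$$\|\rho(y)\|_1\le100\delta N.$$

**The guarantees.** Write $f_e$ for the flow on $e$ at the selected prices. The total flow is at most $(9N+100\delta N)/2\le5N$. Each missed edge carries flow $5/D$, so at most $ND$ edges are missed. A Chernoff bound on $|B|$ completes (a).

Fix $y^*\in\{0,\frac12,1\}^V$ whose missed edges carry total flow greater than $\delta N$. In expectation, $B$ contains at least $bN\Lambda$ of these edges. Hence $y^*$ is a near-cover of $B$ with probability at most $e^{-bN\Lambda/8}$. By a union bound over $3^N$ vectors, with high probability every near-cover of $B$ has $\sum_ef_e\,\mathrm{def}_e(y^*)\le\delta N$.

An edge with $-\mathrm{def}_e(y)>\delta$ carries flow at most $\delta/N$, and always $-\mathrm{def}_e(y)\le9$. Thus $-\sum_ef_e\,\mathrm{def}_e(y)\le10\delta N$. Finally, $|y_v-y^*_v|\le5$, so
$$\sum_vL_v(y_v)(y_v-y^*_v)\le\sum_ef_e\big(\mathrm{def}_e(y^*)-\mathrm{def}_e(y)\big)+5\|\rho(y)\|_1\le511\delta N\le\eta N.\quad\square$$

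The constraint $q_{i+1}\ge q_i/2$ ensures that a promoted edge finds enough weight at its new level. To make this precise, define for $0\le j\le k$
$$\Phi_j(q)=\sum_{i=0}^{k-1}\big(q_i-2^{-i-1}\ln q_i\big)+\sum_{i=j}^{k-1}2^{j-i}\ln\frac3{q_i}.$$

**Lemma 4.5.** *Let $q\in\mathcal Q$.*

*(a) We have $\Phi_j(q)\ge\Phi_k(q)\ge\Phi_k(q^{\rm init})\ge\Phi_0(q^{\rm init})-5$. For $j<k$, we also have $\Phi_{j+1}(q)\le\Phi_j(q)+2$.*

*(b) With $L_i=s_i+4q_ig_i$, the update (1) satisfies, for every $0\le j\le k$,*
$$-\sum_ig_iL_i\le\Phi_j(q)-\Phi_j(q')-\sum_iq_ig_i^2-g_j.$$

*Proof.* (a) The terms of the second sum in $\Phi_j$ are nonnegative, and the first sum is minimized at $q^{\rm init}$. Moreover,
$$\Phi_0(q^{\rm init})-\Phi_k(q^{\rm init})\le2\ln3+4\ln2<5.$$
For the last claim, apply $\ln(3/q_{i+1})\le\ln(3/q_i)+\ln2$ term by term. The coefficients sum to at most $2$.

(b) Put $q^*_i=2^{-i-1}+2^{j-i}\mathbf 1[i\ge j]$ and $q^*_{-1}=1$. Then $q^*_i-q^*_{i-1}/2=\mathbf 1[i=j]$ and $q^*\in\mathcal Q$. The function $\Phi_j$ differs from $\mathrm{KL}(q^*\|\cdot)$ by a constant. First-order optimality in (1) gives the usual projection inequality $\mathrm{KL}(q^*\|q')\le\mathrm{KL}(q^*\|\tilde q)$.

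Write $h_i=g_i-g_{i+1}/2$. Since $h_i\le1$, we have $e^{h_i}\le1+h_i+h_i^2$. Therefore
$$\Phi_j(q')-\Phi_j(q)\le\sum_i(q_i-q^*_i)h_i+\sum_iq_ih_i^2.$$
The first sum equals $\sum_is_ig_i-g_j$. Since $h_i^2\le2g_i^2+g_{i+1}^2/2$ and $q_i\le2q_{i+1}$ for $i<k-1$, the second is at most $3\sum_iq_ig_i^2$. Substituting $s_ig_i=g_iL_i-4q_ig_i^2$ proves the claim. $\square$

For the rest of the section, assume that Lemma 4.4 holds for every call. Let $(y^*,\zeta)$ be given by Lemma 4.3 for the final graph $H$. Then $y^*$ is a near-cover of every edge set added to $H$ during the algorithm.

The greedy pass in line 4 limits what any unstored edge can cost in one round.

**Lemma 4.6.** *In every round, $\langle p-y^*,a\rangle\le\eta N-2\tau\|a\|^2$. Every edge $uv$ not accepted in that round satisfies*
$$\mathrm{def}_{uv}(p)-\frac\tau2(a_u^2+a_v^2)\le\frac\theta4.$$

*Proof.* We have $\langle p-y^*,a\rangle=\gamma\sum_e(\mathrm{def}_e(y^*)-\mathrm{def}_e(p))$, summed over the accepted edges. The deficits of $y^*$ contribute at most $\gamma bN=\eta N$. When $e$ is accepted, $\gamma\,\mathrm{def}_e(p)$ is at least the resulting increase in $2\tau\|a\|^2$. This proves the first claim.

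The vector $a$ only grows during the pass. So a rejected edge ends with $\mathrm{def}_{uv}(p)<4\tau(a_u+a_v+2\gamma)$. Since $4\alpha-\alpha^2/2\le8$ for all $\alpha$, and $\gamma\le1/2$, the displayed expression is at most $20\tau=\theta/4$. $\square$

Fix a maximum matching $M^*$ of $G[V]$. Let $H_t$ be the stored graph at line 7 of round $t$, and let $\chi_t$ indicate the vertices covered by $M^*\cap H_t$. If $v$ lies on an edge of $M^*\setminus H_t$, let $j_t(v)$ be the level of that edge at the start of round $t$. This level is less than $k$, by line 4. For all other vertices, let $j_t(v)=k$. Finally, let $R_t$ count the edges of $M^*$ promoted in round $t$.

**Lemma 4.7.** *In round $t$,*
$$\begin{aligned}\mu-|y^*|-\zeta\le{}&(k+1)\eta N+\theta R_t+\frac{\|z-y^*\|^2-\|z'-y^*\|^2}{2\tau}\\&+\frac\theta2\big(\|\chi_t-m\|^2-\|\chi_t-m'\|^2\big)+\theta\sum_v\big(\Phi_{j_t(v)}(q_v)-\Phi_{j_t(v)}(q'_v)\big).\end{aligned}$$

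*Proof.* Call the last three terms $\Delta_z,\Delta_m,\Delta_q$. Write $g_{v,i}$ and $L_{v,i}$ for the values of these functions at $y^i_v$, and put $Q=\sum_{v,i}q_{v,i}g_{v,i}^2$. Since $p\ge0$, we have $\mu\le|p|+\sum_{e\in M^*}\mathrm{def}_e(p)$. Hence
$$\begin{aligned}\mu-|y^*|\le{}&\sum_{e\in M^*}\mathrm{def}_e(p)+\langle p-y^*,\mathbf 1-d\rangle+\langle p-y^*,a\rangle\\&+\langle p-y^*,m'\rangle+\sum_{v,i}(p_v-y^*_v)L_{v,i}.\end{aligned}\tag{2}$$

**The prices.** Both $z'$ and $p$ are projections onto $[0,1]^V$, so
$$2\tau\langle z'-y^*,\mathbf 1-d\rangle\le\|z-y^*\|^2-\|z'-y^*\|^2-\|z-z'\|^2,$$
$$2\tau\langle p-z',\mathbf 1-\hat d\rangle\le\|z-z'\|^2-\|p-z'\|^2.$$
Also $2\tau\langle p-z',\hat d-d\rangle\le\|p-z'\|^2+\tau^2\|d-\hat d\|^2$. Adding these three inequalities gives
$$\langle p-y^*,\mathbf 1-d\rangle\le\Delta_z+\frac\tau2\|d-\hat d\|^2.$$
Now $d_v-\hat d_v=a_v+(m'_v-m_v)+4\sum_iq_{v,i}g_{v,i}$. By Cauchy–Schwarz and $\sum_iq_{v,i}\le3$,
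$$\langle p-y^*,\mathbf 1-d\rangle\le\Delta_z+\frac{3\tau}2\big(\|a\|^2+\|m'-m\|^2+48Q\big).\tag{3}$$

**The stored edges.** First-order optimality in line 7, tested against the matching $M^*\cap H_t$, gives
$$\sum_{e\in M^*\cap H_t}\mathrm{def}_e(p)-\sum_ex_e\,\mathrm{def}_e(p)\le\theta\langle m'-m,\chi_t-m'\rangle=\Delta_m-\frac\theta2\|m'-m\|^2.$$
By Lemma 4.3, $\langle p-y^*,m'\rangle\le\zeta-\sum_ex_e\,\mathrm{def}_e(p)$. Therefore
$$\langle p-y^*,m'\rangle\le\zeta+\Delta_m-\frac\theta2\|m'-m\|^2-\sum_{e\in M^*\cap H_t}\mathrm{def}_e(p).\tag{4}$$

**The levels.** We always have $(y^i_v-p_v)L_{v,i}\ge\theta g_{v,i}L_{v,i}$, because clipping at the lower endpoint makes $L_{v,i}=0$. Lemmas 4.4(b) and 4.5(b) now give
$$\sum_{v,i}(p_v-y^*_v)L_{v,i}\le k\eta N-\theta\sum_{v,i}g_{v,i}L_{v,i}\le k\eta N+\Delta_q-\theta Q-\theta\sum_vg_{v,j_t(v)}.\tag{5}$$

Substitute (3), (4), (5) and Lemma 4.6 into (2). Since $\theta=80\tau$, the net coefficients of $Q$ and $\|m'-m\|^2$ are negative. The net coefficient of $\|a\|^2$ is $-\tau/2$. As $M^*$ is a matching, we obtain
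$$\mu-|y^*|-\zeta\le(k+1)\eta N+\Delta_z+\Delta_m+\Delta_q+\sum_{e\in M^*\setminus H_t}A_e,$$
where, for an edge $e=uv$ of level $i$,
$$A_e=\mathrm{def}_e(p)-\frac\tau2(a_u^2+a_v^2)-\theta(g_{u,i}+g_{v,i}).$$
Such an edge was not accepted, so Lemma 4.6 gives $A_e\le\theta(1/4-g_{u,i}-g_{v,i})$. There are three cases.

- If $e$ is promoted, then $A_e\le\theta$, since both values of $g$ are at least $-1/4$.
- If one value of $g$ equals $1/2$, their sum is at least $1/4$, and $A_e\le0$.
- Otherwise $y^i_u+y^i_v\ge1$, and neither value was clipped at the upper endpoint. Then $\mathrm{def}_e(p)\le(y^i_u-p_u)+(y^i_v-p_v)\le\theta(g_{u,i}+g_{v,i})$, so again $A_e\le0$.

Thus $\sum_eA_e\le\theta R_t$. $\square$

It remains to sum over the rounds.

**Theorem 4.8.** *Let $k\ge1$ be an integer and $0<\varepsilon<1$. On an insertion-only stream of a simple $n$-vertex graph, the algorithm returns a $(1-\varepsilon)$-approximate maximum matching with high probability, using $O(\sqrt k/\varepsilon)$ passes and $n^{1+2^{-k}}\mathrm{poly}(\log n,1/\varepsilon)$ space.*

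*Proof.* Sum Lemma 4.7 over all rounds. The terms are bounded as follows.

- Each edge is promoted at most $k$ times, so $\sum_t\theta R_t\le\theta k\mu$.
- The terms $\Delta_z$ telescope. Since $\|y^*\|^2\le|y^*|\le2\mu$, their sum is at most $\mu/\tau=80\sqrt k\,\mu$.
- The terms $\Delta_m$ telescope except when $\chi_t$ changes. Starting from $\chi_0=0$, there are at most $2\mu$ coordinate changes. Each increases $\|\chi-m\|^2$ by at most $1$, since $m\in[0,1]^V$. The sum is at most $\theta\mu$.
- For a vertex not covered by $M^*$, the index $j_t(v)$ is always $k$, so its total contribution to the terms $\Delta_q$ is nonpositive. For any other vertex, the index starts at $0$ or $k$, and each change is an increase by one or a jump to $k$. By Lemma 4.5(a), it contributes at most $\theta(5+2k)$. The sum is at most $\theta(10+4k)\mu$.

Together these are at most $96\sqrt k\,\mu$. Since $(k+1)\eta N\le\mu/b$, we get
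$$\mu-(1+1/b)\mu(H)\le\mu-|y^*|-\zeta\le\frac{96\sqrt k\,\mu}T+\frac\mu b\le\frac{1.96\,\mu}b.\tag{6}$$
Hence $\mu(H)\ge(1-3/b)\mu$. By Lemma 4.1, this is at least $(1-4/b)\mu(G)\ge(1-\varepsilon)\mu(G)$.

The algorithm makes $2+5T$ passes. Level $0$ has at most $N^2\le ND_0$ edges. By Lemma 4.4(a), at most $TND_i$ edges ever reach level $i\ge1$. Since $D_i\le D_{i+1}^2$, every call to CLEAR uses $N\cdot\mathrm{poly}$ space.

In line 4 we always have $a_v\le1/(4\tau)$, so at most $N/(4\tau\gamma)$ edges are accepted per round. The accepted edges, the sets $B^i$ and the price history take $N\cdot\mathrm{poly}$ space. Level $k$ adds at most $TND_k\le n^{1+2^{-k}}\cdot\mathrm{poly}$ edges. A union bound over the $kT$ calls gives the probability guarantee.

Finally, exact real arithmetic is unnecessary. All stored quantities are polynomially bounded, the weights are at least $2^{-k}$, and the vectors defining the levels lie on a grid. Each projection or maximization enters the proof only through its first-order inequality, and these inequalities are added together. Sufficiently small inverse-polynomial errors are therefore absorbed by replacing $1.96$ with $2$ in (6), so $O(\log n)$ bits per number suffice. Line 7 can be solved to this accuracy within the space bound by Frank–Wolfe iterations, each computing a maximum weight matching of $H$. $\square$

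## 5 WEIGHTED GRAPHS

We extend the result using graph unfolding [15, 8] and the matching composition argument of [7]. Write $\mu_w$ for the maximum weight of a matching.

**Theorem 5.1.** *Theorem 4.8 also holds for maximum weight matching when the weights are positive integers bounded by $n^{O(1)}$.*

### 5.1 Small weights

Suppose first that the weights are at most $W=\mathrm{poly}(1/\varepsilon)$. In the preprocessing, allow each $u\in U$ up to $bW$ assigned vertices for each edge weight. The proof of Lemma 4.1 then discards at most $\mu(G)/(bW)$ edges, of total weight at most $\mu_w(G)/b$.

Replace each remaining vertex $v$ by $(v,1),\dots,(v,W)$. Replace an edge $uv$ of weight $w$ by the $w$ copies $(u,j)(v,w+1-j)$, for $1\le j\le w$. This unfolded graph is simple, and a matching of weight $w$ unfolds into a matching of size $w$.

Run Figure 1 on the unfolded graph, with $N$ denoting its number of vertices. Whenever one copy of an edge is stored, store all its copies. In line 7, let $x$ range over the convex hull of the unfoldings of matchings of $H$. At the end, return a maximum weight matching of $H$.

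In the analysis, take $M^*$ to be the unfolding of a maximum weight matching, and put $\mu=|M^*|$. Then $M^*\cap H_t$ is still feasible in line 7, and $1/\eta\le\mathrm{poly}$ still holds. Only Lemma 4.3 needs a new proof, with $\mu_w(H)$ in place of $\mu(H)$.

By the Cunningham–Marsh theorem [10], there are nonnegative integers $\pi_v$ and $z_K$, with $K$ ranging over a laminar family of odd sets, such that
$$\pi_u+\pi_v+\sum_{K\ni u,v}z_K\ge w_{uv}\quad(uv\in H),\qquad|\pi|+\sum_Kz_K\lfloor|K|/2\rfloor=\mu_w(H).$$
Define
$$\pi'_v=\pi_v+\frac12\sum_{K\ni v,\ |K|>b}z_K,\qquad\zeta=\sum_{|K|\le b}z_K\lfloor|K|/2\rfloor,\qquad y^*_{(v,j)}=[\pi'_v-j+1].$$
Then $y^*$ is half-integral, and $|y^*|+\zeta\le(1+1/b)\mu_w(H)$.

If $\pi'_u+\pi'_v\ge w_{uv}$, no copy of $uv$ is missed. Every other edge lies inside a member of the family with at most $b$ vertices. The maximal such members are disjoint, so at most $bN$ copies are missed.

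The deficits of the copies of $uv$ sum to
$$w_{uv}-\min(\pi'_u,w_{uv})-\min(\pi'_v,w_{uv})\le\sum_{K\ni u,v,\ |K|\le b}z_K.$$
Summing over a matching gives at most $\zeta$. This proves the required version of Lemma 4.3, and hence the theorem for small weights.

### 5.2 General weights

Let $\beta=\lceil20/\varepsilon\rceil$. For $i\ge0$, let $G_i$ contain the edges with weights in $[\beta^{i-1},\beta^{i+2})$. Round these weights down to multiples of $\beta^{i-2}/2$, rescale them to integers, and apply Section 5.1 with error $1/(2\beta)$. Running the $O(\log n)$ instances in parallel gives matchings $M_i$ with $w(M_i)\ge(1-1/\beta)\mu_w(G_i)$. We return a maximum weight matching of $\bigcup_iM_i$. For completeness, we prove that this suffices, following [7].

Let $\nu_i$ be the maximum size of a matching among the edges of weight at least $\beta^i$. Let $\Gamma$ be the greedy matching in order of decreasing weight. Every edge meets an edge of $\Gamma$ that is at least as heavy, so
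$$\nu_i\le2\,\#\{e\in\Gamma:w_e\ge\beta^i\},\qquad\mu_w(G_i)\le2\sum_{e\in\Gamma:\ w_e\ge\beta^{i-1}}\min(w_e,\beta^{i+2}).$$
Summing geometric series gives
$$\sum_i\beta^i\nu_i\le4\mu_w(G),\qquad\sum_i\mu_w(G_i)\le10\mu_w(G).\tag{7}$$

Start with an optimal matching $M$ and process the indices $i$ in turn. Call an edge *old* if it lies in $M\setminus\bigcup_jM_j$ and has weight in $[\beta^i,\beta^{i+1})$. Take the components of $(M\cap G_i)\triangle M_i$ that contain an old edge. If an end of such a path meets an edge of $M$ of weight at least $\beta^{i+2}$, shorten the path from that end until its terminal edge is old.

Let $Y$ be the union of the resulting paths and cycles, and let $X$ contain the terminal edges at the shortened ends. Then $w(X)\le2\nu_{i+2}\beta^{i+1}$. Since $M_i\triangle(Y\setminus X)$ is a matching of $G_i$,
$$w(Y\cap M)-w(Y\cap M_i)\le\mu_w(G_i)/\beta+w(X).$$

Replace $M$ by $M\triangle Y$, and delete the conflicting edges outside $Y$. There are at most two per component, each of weight less than $\beta^{i-1}$. Their total weight is thus at most $2/\beta$ times that of the old edges.

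This step removes all old edges and adds only edges of $M_i$. At the end, $M\subseteq\bigcup_iM_i$. By (7), the total loss is at most $(10+8+2)\mu_w(G)/\beta\le\varepsilon\mu_w(G)$. This proves Theorem 5.1. $\square$
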